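\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\Em}{\mathbb{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\en}{\mathrm{en}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Rec}{\mathrm{Rec}}

\title{Recursive Reinforcement Learning with a Hidden Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Markov decision processes (RMDPs) describe environments whose components call one another to unbounded depth.
Reinforcement learning for RMDPs has assumed that the agent sees the current vertex, and hence the call stack.
We remove this assumption.
Our agent notices that a call or a return takes place, but otherwise receives only a noisy signal about the current vertex, through an unknown channel that satisfies the usual weakly revealing condition.
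It does not know the components, their boxes, or their entries and exits.
The hidden state space is infinite and the predictive rank can be exponential, so the known bounds for partially observable MDPs and predictive state representations are exponential too.
We prove that polynomially many episodes nevertheless suffice to learn a model that is accurate under every history-dependent strategy.
The result holds for any number of exits and needs no simulator, reachability, or identifiability assumption.
It extends to environments with several hidden stacks and queues.
If the agent is not told when calls and returns occur, exponentially many episodes can be necessary, even without noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL) is best understood when the environment has few states and the agent can see them.
Each of these conditions has been relaxed on its own.

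Hahn et al.~\cite{Hahn22} relax the first.
They study RL in recursive Markov decision processes (RMDPs)~\cite{EY15}, which are finite descriptions of infinite MDPs whose states contain a call stack.
They introduce Recursive Q-learning and prove its convergence for proper RMDPs that are deterministic or have a single exit.
They also prove PAC-learnability under stability assumptions, with an efficient algorithm in the single-exit case.
In all of these results the agent observes the exact vertex at each step.

Work on partially observable MDPs (POMDPs) relaxes the second.
Learning a general POMDP takes exponentially many episodes~\cite{KAL16}.
Polynomially many suffice if the POMDP is \emph{weakly revealing}, that is, if different distributions over states produce noticeably different distributions over observations~\cite{JKKL20,LCSJ22}.
This has been extended to well-conditioned predictive state representations~\cite{ZUSL23,CBM23,LNSJ23}.
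These bounds are polynomial in the number of hidden states or in the \emph{predictive rank}, the rank of the matrix of joint probabilities of pasts and futures.

These results do not combine to cover an environment that is both recursive and partially observed.
Such an environment has infinitely many hidden states, and a signal about the current vertex does not reveal the stack below it.
Its predictive rank can be exponential, even if we allow approximation (Lemma~\ref{lem:rank}).
Spectral methods do learn grammars with latent states from trees of known shape~\cite{Cohen14}, but they assume passive data and rank conditions on that data.
This paper shows that hidden recursion can be learned, with exploration, at polynomial cost in episodes.
It is enough that the \emph{vertex}, rather than the state, is weakly revealed.

\paragraph{Recursion under Partial Observation.}
In a partially observable RMDP, every visited vertex emits a random observation.
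The observation carries a \emph{flag} that says whether the vertex is a call port, an exit node, or neither.
The agent is not told which component is called, through which box, with which argument, or with which return value.

\begin{example}[Cloud Computing with a Corrupted Log]
\label{ex:cloud}
Consider the cloud computing scenario of~\cite{Hahn21,Hahn22}, where tasks spawn subtasks and interrupt handlers are themselves interrupted.
Suppose that the controller sees only a log.
Each line gives the flag of the current vertex and a vertex name.
With probability $0.1$ the name is copied correctly, and otherwise it is drawn uniformly from the names with that flag.
The controller is then uncertain about every frame on the stack, although the best action may depend on all of them.
The emission matrix is $0.1I+0.9U$ for an idempotent stochastic matrix $U$.
Its inverse $10I-9U$ has $\ell_1$ operator norm at most $19$, so our results apply with revealing parameter $\alpha=1/19$.
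The controller needs to know neither the program nor the form of the noise.
\end{example}

\paragraph{Applications.}
Our main result (Theorem~\ref{thm:main}) learns the law of the observations under all strategies at once. This has several uses.
\begin{itemize}
\item {\bf Program Synthesis from Noisy Traces.}
Near-optimal controllers for proper recursive programs can be learned from runs of the program alone. The number of runs is polynomial in the program size and the expected running time (Theorem~\ref{thm:proper}).
\item {\bf Non-Markovian Rewards.}
A single exploration phase serves all bounded rewards that depend on the observed history. These include the rewards produced by pushdown automata.
\item {\bf Programs with Richer Memory.}
The result also holds with several hidden stacks and queues (Theorem~\ref{thm:memory}). Two stacks suffice to simulate a Turing machine.
\end{itemize}
Our results bound the number of episodes.
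We do not claim a polynomial running time, and we have not optimized the degrees of the polynomials.

\paragraph{Overview.}
Section~\ref{sec:model} defines the model and states the lower bound and the learnability results.
Section~\ref{sec:probes} presents the algorithm and the local-to-global theorem on which it rests.
Section~\ref{sec:beyond} gives two extensions.
All proofs are in the appendices.

\section{Partially Observable Recursive Markov Decision Processes}
\label{sec:model}

We write $[n]=\{1,\ldots,n\}$, $\e_q$ for a unit vector, and $\|\cdot\|$ for the $\ell_1$ norm and its induced operator norm.
Distributions are column vectors.

An RMDP~\cite{EY15,Hahn22} is a finite family of components.
Each component has nodes, among them disjoint sets of \emph{entry} and \emph{exit} nodes, and boxes, each mapped to some component.
A box $b$ has a \emph{call port} $(b,en)$ for each entry $en$ of that component and a \emph{return port} $(b,ex)$ for each of its exits $ex$.
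Nodes and ports form the set $Q$ of \emph{vertices}.
We divide $Q$ into
\begin{itemize}
\item the call ports;
\item the exit nodes;
\item the \emph{boundary vertices}, which are the entry nodes and the return ports; and
\item the \emph{inner vertices}, which are the remaining nodes.
\end{itemize}
There are $A$ actions, all available everywhere.
For each inner or boundary vertex $q$ and each action $a$, there is a distribution $T_a\e_q$ over the non-boundary vertices of the component of $q$.
We put $\en((b,en))=en$ and $\ret((b,en),ex)=(b,ex)$.
On pairs of a call port and an exit that do not fit together, we let $\ret$ be an arbitrary boundary vertex.

A \emph{partially observable RMDP} (PO-RMDP) $M$ has in addition an initial distribution $\nu$ over inner vertices, a finite observation alphabet $\Omega$, and a column-stochastic emission matrix $\Em\in\mathbb R^{\Omega\times Q}$.
A start at an entry node is modeled by a copy of that node with an observation of its own.

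A run begins at $q_1\sim\nu$.
At time $i$ the agent sees $o_i\sim\Em\e_{q_i}$ and picks an action $a_i$.
The run then moves as in the semantics of~\cite{Hahn22}, where ports are visited like all other vertices:
\begin{enumerate}
\item if $q_i$ is a call port, then $q_{i+1}=\en(q_i)$;
\item if $q_i$ is an exit node, then $i$ is \emph{matched} with the latest unmatched time $c<i$ at which a call port was visited, and $q_{i+1}=\ret(q_c,q_i)$; if there is no such $c$, the run terminates;
\item otherwise, $q_{i+1}\sim T_{a_i}\e_{q_i}$.
\end{enumerate}
The unmatched call ports form the stack.
Terminated runs are padded with blanks.
A \emph{strategy} $\pi$ maps histories of observations and actions to distributions over actions.
For a horizon $H$, we write $P^\pi_M$ for the law of $(o_1,a_1,\ldots,o_H,a_H)$.

\begin{assumption}[Visible Calls and Returns]
\label{asm:flags}
Every observation has a known flag: \emph{call}, \emph{exit}, or \emph{plain}.
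Call ports emit only call observations, exit nodes emit only exit observations, and all other vertices emit only plain observations.
\end{assumption}

\begin{assumption}[Weakly Revealing Vertices]
\label{asm:reveal}
The matrix $\Em$ has a left inverse $\Em^+$ with $\|\Em^+\|\le1/\alpha$, where $0<\alpha\le1$.
\end{assumption}

Assumption~\ref{asm:flags} is the convention of visibly pushdown languages~\cite{AM04}.
Recursive Q-learning uses these events as well.
Assumption~\ref{asm:reveal} is the condition of~\cite{JKKL20,LCSJ22}, up to the choice of norm, but imposed on vertices instead of states.

Let $\mathcal M$ be the class of all PO-RMDPs with at most $S$ vertices that satisfy both assumptions, over the given actions and flagged alphabet.
The learner knows only that the environment belongs to $\mathcal M$.
We put
\[
\Gamma=2SA|\Omega|H/\alpha ,
\]
and write $x\lesssim y$ if $x\le\Gamma^c y$ for an absolute constant $c$.

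\paragraph{Hardness.}
Assumption~\ref{asm:reveal} cannot be dropped, even without recursion~\cite{KAL16}.
Neither can Assumption~\ref{asm:flags}.

\begin{theorem}[Hardness without Flags]
\label{thm:lower}
For every $n$ there is a family of PO-RMDPs with $O(n)$ vertices and observations, two actions, horizon $3n+5$, and total rewards in $\{0,1\}$, in which every vertex emits its own symbol with probability one, such that the following holds.
If the flags are withheld, then a learner needs at least $2^{n-2}-1$ episodes to find a $\frac12$-optimal strategy with probability $\frac12$ in every member of the family.
\end{theorem}

\paragraph{PAC-learnability.}
Together, the two assumptions suffice.

\begin{theorem}[Polynomial Learnability]
\label{thm:main}
Let $0<\varepsilon,\delta<1$.
For every $M\in\mathcal M$, Algorithm~\ref{alg:learn} uses $\lesssim\varepsilon^{-4}\log^2\frac{2}{\varepsilon\delta}$ episodes of at most $H+2$ steps each.
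With probability at least $1-\delta$, it returns a model $\widehat M\in\mathcal M$ with
\[
\sup_\pi\ \bigl\|P^\pi_M-P^\pi_{\widehat M}\bigr\|\le\varepsilon .
\]
\end{theorem}

Consequently, for every function from histories of length $H$ to $[0,1]$, a strategy that maximizes its expectation in $\widehat M$ is $\varepsilon$-optimal in $M$.
No termination assumption is needed, and discounted rewards are covered by truncation.

For the undiscounted total reward of~\cite{Hahn22}, let the rewards $r(o_i,a_i)\in[-1,1]$ be a known function of the observation and the action.
Call $M$ \emph{$K$-proper} if, from every vertex with an empty stack, the expected length of the run is at most $K$ under all strategies, including those that see the vertices.

\begin{theorem}[Proper PO-RMDPs]
\label{thm:proper}
Given $K$, a learner can find, with probability at least $1-\delta$, an $\varepsilon$-optimal strategy for the expected total reward in any $K$-proper $M\in\mathcal M$.
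The number of episodes is polynomial in $S$, $A$, $|\Omega|$, $K$, $1/\alpha$, $1/\varepsilon$, and $\log(1/\delta)$, and every episode is run to termination.
\end{theorem}

\section{Learning from Masked Probes}
\label{sec:probes}

The algorithm looks at no more than nine steps of each episode, together with their positions in the call structure.

For a time $i$ of the run, let $\pre(i)=\{i-1\}$ if $q_{i-1}$ is a call port, let $\pre(i)=\{c,i-1\}$ if $i-1$ is an exit time matched with $c$, and let $\pre(i)=\emptyset$ otherwise.
This set is determined by the earlier flags.
It is nonempty exactly when $q_i$ is a boundary vertex, and then $q_i$ is a function of $(q_j)_{j\in\pre(i)}$.

A \emph{window} is a set $W\subseteq[H+2]$ with $|W|\le9$.
The \emph{record} of a run at $W$ is $(o_i,a_i,\pre(i))_{i\in W}$.
Its \emph{hidden record} is $(q_i,a_i,\pre(i))_{i\in W}$.
The numbers of windows, records, and hidden records are all $\lesssim1$.

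The \emph{masked strategy} $\pi^W$ follows $\pi$, except at the times $i\in W$.
There it plays a uniformly random action, and it replaces $o_i$ in the history shown to $\pi$ by a uniformly random symbol with the same flag.
The record contains the true observations.
We write $\Rec_M(\pi,W)$ for the law of the record at $W$ under $\pi^W$.

\begin{theorem}[Local Agreement Implies Global Agreement]
\label{thm:local}
Let $M,M'\in\mathcal M$ and $0<\eta<1$.
Let $\Pi$ be a finite set of strategies and $\pi$ a further strategy.
Suppose that, for every window $W$,
\begin{enumerate}
\item[(i)] $\|\Rec_M(\rho,W)-\Rec_{M'}(\rho,W)\|\le\eta$ for all $\rho\in\Pi$; and
\item[(ii)] $\Pr_M^{\pi^W}(p)\le\eta+2\max_{\rho\in\Pi}\Pr_M^{\rho^W}(p)$ for every hidden record $p$ at $W$, where $\max\emptyset=0$.
\end{enumerate}
Then $\|P^\pi_M-P^\pi_{M'}\|\lesssim\sqrt\eta$.
\end{theorem}

For flat models, one compares $M$ with $M'$ by translating beliefs with the signed matrix $L=\Em'^+\Em$ and telescoping over time; this is the observable operator argument of~\cite{HKZ12,JKKL20,LCSJ22}.
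With a stack of height $h$, the translation becomes a tensor power of $L$, whose norm can be exponential in $h$.
Nor can we simply match up the vertices of the two models, since the observations need not identify them.

Our way around this is that the boundary vertices \emph{can} be matched up, as far as their future behavior goes.
A boundary vertex is seen twice: through its own observation, and through the observations at $\pre(i)$.
Comparing these two views with the next observation, we group the boundary vertices of both models into common classes with nearly equal transitions.
We then show that the records would still agree if these classes were visible.
Once they are visible, a run falls apart into flat stretches that interact only in pairs, so no more than two copies of $L$ are ever needed.
The comparison of three views goes back to Chang~\cite{Chang96} and Mossel and Roch~\cite{MR06}, and repeated views of a state have been used for flat POMDPs in~\cite{Guo24}.
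Here it is used without any separation or minimum-probability condition.

\begin{algorithm}[t]
\caption{Learning a PO-RMDP ($\eta$, $m$, and $R$ are fixed in Appendix~\ref{app:main})}
\label{alg:learn}
$\Pi\gets\emptyset$\;
\For{$R+1$ rounds}{
$\mathcal V\gets\{M'\in\mathcal M:\|\Rec_{M'}(\rho,W)-\widehat{\Rec}(\rho,W)\|\le\eta/2$ for all $\rho\in\Pi$ and windows $W\}$\;
\eIf{there are $M_1,M_2\in\mathcal V$ and a strategy $\pi$ with $\|P^\pi_{M_1}-P^\pi_{M_2}\|>\varepsilon$}{
for every window $W$, run $\pi^W$ for $m$ episodes and let $\widehat{\Rec}(\pi,W)$ be the empirical law of the record\;
$\Pi\gets\Pi\cup\{\pi\}$\;
}{
\Return any member of $\mathcal V$\;
}
}
\end{algorithm}

Algorithm~\ref{alg:learn} explores wherever two models that fit the data disagree, as in the reward-free method of~\cite{LNSJ23}.
If $\mathcal V$ is empty or the rounds run out, it returns an arbitrary model.
The analysis is an explore-or-exploit argument~\cite{KS02}.
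By Theorem~\ref{thm:local}, a strategy that causes disagreement doubles the coverage of some hidden record, and this can happen only polynomially often.
The learner never needs to know which record it was.

\section{Beyond a Single Stack}
\label{sec:beyond}

The proof does not use that calls and returns are nested.
Suppose that the call flag and the exit flag are subdivided into finitely many known flags, with each vertex still emitting a single flag.
A \emph{visible memory rule} is a known computable rule that looks at the flags up to an exit time and either terminates the run or matches that time with an earlier call time that is still unmatched.
A model over such a rule is given by the four kinds of vertices, maps $\en$ and $\ret$ into the boundary vertices, transitions $T_a$ into the non-boundary vertices, and $\nu$ and $\Em$ as before.

\begin{theorem}[General Memory]
\label{thm:memory}
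Theorems~\ref{thm:main} and~\ref{thm:local} hold for the models over any visible memory rule.
\end{theorem}

This covers every finite probabilistic control attached to several stacks and queues, with flags that name the operation and the container.
Inserting a symbol $\gamma$ and moving to control state $p$ is a call port $(\gamma,p)$.
Removing a symbol in control state $p'$ is an exit node, which $\ret$ combines with the stored port to give the boundary vertex $(\gamma,p')$.

\paragraph{Flags in Hindsight.}
The flags need not be available when decisions are made.
Let $\Omega$ be the product of a raw alphabet and the set of flags, and call a strategy \emph{flat} if it reads only the raw symbols.

\begin{theorem}[Flat Strategies]
\label{thm:flat}
If the flags are disclosed only after each episode, then Theorem~\ref{thm:main} holds with the supremum, and the search in Algorithm~\ref{alg:learn}, restricted to flat strategies.
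\end{theorem}

\section{Conclusion}

An unbounded hidden stack does not prevent reinforcement learning with polynomially many episodes.
It suffices that the current vertex is weakly revealed and that calls and returns are flagged, and neither condition can simply be omitted.
The reason is that entries and return ports act as regeneration points on which all models that fit the data approximately agree.

Several questions remain open.
Our proof uses that ports emit observations, and we do not know whether a polynomial bound survives if they are silent.
Theorem~\ref{thm:lower} leaves open the case of noisy flags, and that of withheld flags when all runs terminate quickly.
We also do not know whether $\varepsilon^{-4}$ can be improved to $\varepsilon^{-2}$.

\appendix

\section{Exponential Predictive Rank (Proof from Section~\ref{sec:intro})}

\begin{lemma}
\label{lem:rank}
For every $n$ there is a PO-RMDP with $O(n)$ vertices, one action, $\alpha=1$, and $H=4n+2$, such that every law within distance $\frac12$ of its observation law has predictive rank at least $2^{n-1}$.
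Under every other left-invertible emission matrix, its observation law has predictive rank at least $2^n$.
\end{lemma}

\begin{proof}
Component $0$ moves from its entry to its exit.
For $1\le j\le n$, component $j$ tosses a fair coin, calls component $j-1$ through one of two boxes accordingly, and then exits.
The run starts in component $n$, and every vertex emits its name.
The first $2n+1$ observations show the coins, and the remaining ones show them again in reverse order.
After deleting zero rows and columns, the matrix of pasts and futures is $2^{-n}I$, of order $2^n$.

If $B$ has rank $k$, then $2^{-n}I-B$ acts as multiplication by $2^{-n}$ on a subspace of dimension $2^n-k$.
Its nuclear norm, and hence its entrywise $\ell_1$ norm, is therefore at least $1-k2^{-n}$.
This proves the first claim.
The second holds because tensor powers of an injective matrix are injective.
\end{proof}

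\section{Proof of Theorem~\ref{thm:lower}}

The family is indexed by $s\in\{0,1\}^n$.
There is one component, with one exit $ex$ and two boxes $g$ and $b$ mapped to the component itself.
The start node moves to the call port $(g,en_0)$, and the entry $en_0$ moves to $u_1$.
From $u_j$, action $a\in\{0,1\}$ leads through two vertices $x_{j,a},y_{j,a}$ to $u_{j+1}$, where $u_{n+1}=ex$.
If $a=s_j$, both are inner vertices.
Otherwise, $y_{j,a}$ is an entry and $x_{j,a}$ is the call port $(b,y_{j,a})$.
Both return ports lead to a sink.
Every vertex emits the name just given to it, and the $n+1$ unreachable call ports emit spare symbols.
Seeing $(g,ex)$ gives reward $1$, and all other rewards are $0$.

The observation at time $3n+5$ is $(g,ex)$ if the $n$ choices spell $s$, and $(b,ex)$ otherwise.
All other observations are determined by the choices and do not depend on $s$.
Draw $s$ uniformly, let the learner play $m$ episodes, and then run its output strategy once.
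This tries at most $m+1$ strings, and a failure reveals only that the string tried is not $s$.
So the expected value of the output strategy is at most $(m+1)2^{-n}$.
The optimal value is $1$, so a successful learner achieves expected value at least $\frac14$.
Hence $m\ge2^{n-2}-1$. \qed

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Put $\theta=\sqrt\eta$.
Primed operators belong to the second model.
Condition (ii) for $W=\emptyset$ shows that $\Pi\neq\emptyset$.
We use two properties of masking, which hold in every model.
\begin{enumerate}
\item[(M1)] Under $\pi^W$, condition on all vertices, all actions, and the observations outside $W$.
Then the observations $o_i$, $i\in W$, are independent with laws $\Em\e_{q_i}$.
\item[(M2)] For $W\subseteq W'$, every event has probability under $\pi^W$ at most $(A|\Omega|)^{|W'|}$ times its probability under $\pi^{W'}$.
\end{enumerate}
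Property (M1) holds because $\pi^W$ uses only the flag of $o_i$, which is a function of $q_i$.
Property (M2) holds because, at each time in $W'\setminus W$, the random symbol equals the true one and the random action equals that of $\pi^W$ with probability at least $1/(A|\Omega|)$.

We will repeatedly \emph{weight} the law of a record by a real function $f$ of the record and then marginalize it onto some observations.
This is a linear map of norm at most $\max|f|$.

\subsection{Common Labels for the Boundary Vertices}

For a boundary vertex $x$ of $M$, put $F_a(x)=\Em T_a\e_x$.
For a boundary vertex $y$ of $M'$, put $F_a(y)=\Em'T'_a\e_y$.
On the disjoint union of the two sets of boundary vertices, join $x$ and $y$ by an edge if $\max_a\|F_a(x)-F_a(y)\|\le\theta$.
The connected components of this graph are the \emph{labels}.
Vertices with the same label are at distance at most $2S\theta$, and vertices with different labels are at distance more than $\theta$.

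Let $\bar M$ be the model $M$ in which every boundary vertex appends its label to its observation, and let $\bar\Em$ be its emission matrix.
Obtain $N$ from $\bar M$ as follows: for every label occurring in $M$, choose one vertex of $M$ with that label, and give its transitions to all the others.
Define $\bar M'$, $\bar\Em'$, and $N'$ likewise.
The models $N$ and $N'$ need not respect components, but their runs are well defined because $\ret$ is total.
Strategies ignore the labels.

Let $\Lambda=\bar\Em'\Em'^+$, so that $\|\Lambda\|\le1/\alpha$ and $\Lambda\Em'=\bar\Em'$.
This map supplies the labels in $M'$.
The next lemma shows that it nearly does so in $M$.

\begin{lemma}
\label{lem:views}
Let $\rho\in\Pi$, let $W\subseteq[H+1]$ with $|W|\le6$, let $i\in W$, and let $x$ be a boundary vertex of $M$. Then
\[
\Pr\nolimits_M^{\rho^W}(q_i=x)\,\bigl\|(\Lambda\Em-\bar\Em)\e_x\bigr\|\lesssim\theta .
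\]
\end{lemma}

\begin{proof}
Fix one of the $\lesssim1$ nonempty values $B$ of $\pre(i)$.
Put $W'=W\cup B\cup\{i+1\}$, which is a window, and $\mu=\Pr_M^{\rho^{W'}}(\pre(i)=B,\ q_i=x)$.
By (M2), it suffices to show that $\mu\|(\Lambda\Em-\bar\Em)\e_x\|\lesssim\theta$.
Define
\[
\psi=\begin{cases}
\sum_{q:\,\en(q)=x}\Em^+(q,o_{i-1}) & \text{if } B=\{i-1\},\\[2pt]
\sum_{q,r:\,\ret(q,r)=x}\Em^+(q,o_c)\,\Em^+(r,o_{i-1}) & \text{if } B=\{c,i-1\}.
\end{cases}
\]
Then $|\psi|\le\alpha^{-2}$.
In $M$, on the event $\pre(i)=B$, averaging $\psi$ over the observations at $B$ as in (M1) gives $\mathbf 1[q_i=x]$.

Weight the record law at $W'$ by $A\,\psi\,\mathbf 1[\pre(i)=B,\ a_i=a]$ and marginalize onto $(o_i,o_{i+1})$.
In $M$ the result is $\mu\,\Em\e_x\otimes F_a(x)$.
In $M'$ it is $\sum_y w_y\,\Em'\e_y\otimes F_a(y)$, where $y$ ranges over the boundary vertices of $M'$ and
\[
w_y=\E_{M'}^{\rho^{W'}}\bigl[\psi\,\mathbf 1[\pre(i)=B,\ q_i=y]\bigr].
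\]
The numbers $w_y$ may be negative, but they do not depend on $a$.
By (i),
\begin{equation}
\label{eq:views}
\Bigl\|\mu\,\Em\e_x\otimes F_a(x)-\sum\nolimits_y w_y\,\Em'\e_y\otimes F_a(y)\Bigr\|\lesssim\eta .
\end{equation}
Apply row $y$ of $\Em'^+$ to the first factor.
With $k_y=\mu\,(\Em'^+\Em)(y,x)$, this gives $\|k_yF_a(x)-w_yF_a(y)\|\lesssim\eta$.
Summing the coordinates gives $|k_y-w_y|\lesssim\eta$.
Therefore
\[
|w_y|\,\|F_a(x)-F_a(y)\|\lesssim\eta\qquad\text{for all $y$ and $a$.}
\]
In particular, $|w_y|\lesssim\eta/\theta=\theta$ whenever $y$ and $x$ have different labels.

Let $w^\circ$ be the restriction of $w$ to the vertices with the label of $x$.
The first marginal of~\eqref{eq:views} now gives $\|\mu\,\Em\e_x-\Em'w^\circ\|\lesssim\theta$.
Let $U$ be the linear map that appends the label of $x$ to every observation.
The map $\Lambda-U$ has norm at most $1+1/\alpha$, sends $\Em'w^\circ$ to zero, and sends $\Em\e_x$ to $(\Lambda\Em-\bar\Em)\e_x$.
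Applying it proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:labelled}
\begin{enumerate}
\item[(a)] Under every strategy, the laws of the first $H+2$ steps of $\bar M$ and $N$, vertices included, are at distance $\lesssim\theta$.
The same holds for $\bar M'$ and $N'$.
\item[(b)] For $\rho\in\Pi$ and $W\subseteq[H+1]$ with $|W|\le6$, we have $\|\Rec_N(\rho,W)-\Rec_{N'}(\rho,W)\|\lesssim\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T_a\e_x=\Em^+F_a(x)$, passing from $\bar M$ to $N$ changes each transition distribution by at most $2S\theta/\alpha$.
Summing over the steps proves (a), and the primed case is the same.

For (b), it now suffices to compare $\bar M$ with $\bar M'$.
Let $\mathcal T$ be the linear map on record laws that applies $\Lambda$ to the observation at every $i\in W$ with $\pre(i)\ne\emptyset$.
Its norm is at most $\alpha^{-6}$.
By (M1), $\mathcal T\,\Rec_{M'}(\rho,W)=\Rec_{\bar M'}(\rho,W)$.
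In $M$, condition on the hidden record and replace the factors $\Lambda\Em\e_{q_i}$ by $\bar\Em\e_{q_i}$ one at a time.
With Lemma~\ref{lem:views}, this gives
\[
\|\mathcal T\,\Rec_M(\rho,W)-\Rec_{\bar M}(\rho,W)\|
\le\alpha^{-5}\sum_{i\in W}\sum_x\Pr\nolimits_M^{\rho^W}(q_i=x)\,\|(\Lambda\Em-\bar\Em)\e_x\|\lesssim\theta ,
\]
where $x$ ranges over the boundary vertices.
Together with (i), this proves (b).
\end{proof}

\subsection{From Whole Runs to Local Errors}

From now on we work in $N$ and $N'$.
We write $\Em,\Em'$ for their labeled emission matrices and $T_a,T'_a$ for their transitions.
We extend the left inverses to labeled observations by keeping the entry at $(q,o)$ if $q$ and $o$ agree in flag and label (or lack of one), and setting it to zero otherwise.
They remain left inverses of norm at most $1/\alpha$.
The translation
\[
L=\Em'^+\Em
\]
then preserves each of the four kinds of vertices.

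The \emph{class} $[q]$ of a boundary vertex is its label, and the class of an inner vertex is the vertex itself.
In $N$, the distribution $T_a\e_q$ depends only on $a$ and $z=[q]$.
We denote it by $\tau_{z,a}$.
We use the following operators of $N$, and their primed versions in $N'$.
\begin{itemize}
\item $D_o$ is the diagonal matrix with entries $\Em(o,q)$.
\item $C_{o,o'}$ is the diagonal matrix with entries $\Em(o,q)\,\Em(o',\en(q))$ at call ports $q$, and zero elsewhere.
\item $I_\ell$ projects onto the call ports whose entry has label $\ell$, and $I_{\rm ex}$ projects onto the exit nodes.
\item $J_a\e_q$, for a non-boundary vertex $q$, is the law of $(o_i,o_{i+1})$ given $q_i=q$ and $a_i=a$, with $o_{i+1}$ erased if $q$ is an exit node.
\item $G(\e_q\otimes\e_r)=\Em\e_q\otimes\Em\e_{\en(q)}\otimes\Em\e_r\otimes\Em\e_{\ret(q,r)}$, for a call port $q$ and an exit node $r$.
\end{itemize}
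We also regard $\ret$ as the stochastic matrix that sends $\e_q\otimes\e_r$ to $\e_{\ret(q,r)}$.
The slice of $G(x\otimes y)$ at $(o,o',o'')$ is then $\Em\,\ret(C_{o,o'}x\otimes D_{o''}y)$.

Call a time $i$ of the run \emph{free} if $\pre(i)=\emptyset$.
For free $i$, let $b_i$ be the conditional law of $q_i$ in $N$, given the labeled history before time $i$.
By Bayes' rule,
\begin{equation}
\label{eq:filter}
b_i=\begin{cases}
\nu & \text{if } i=1,\\
\tau_{\ell,a_{i-1}} & \text{if $o_{i-1}$ has label $\ell$},\\
T_{a_{i-1}}D_{o_{i-1}}b_{i-1}\,/\,\|D_{o_{i-1}}b_{i-1}\| & \text{otherwise.}
\end{cases}
\end{equation}
In the first two cases we call $i$ a \emph{restart}.

\begin{lemma}
\label{lem:regen}
Consider a history of $N$ through time $t$ in which $t$ is matched with $c$.
Put $u=C_{o_c,o_{c+1}}b_c$ and $v=D_{o_t}b_t$.
Given this history, $q_c$ and $q_t$ are independent, with laws $u/\|u\|$ and $v/\|v\|$.
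Moreover, for $c+2\le j\le t$, the conditional law of $o_j$ given its past, and the vector $b_j$ if $j$ is free, depend on $(o_c,o_{c+1})$ only through their flags and the label of $o_{c+1}$.
\end{lemma}

\begin{proof}
A \emph{stretch} is a maximal interval of free times.
The vertices at the other times are functions of the vertices in the stretches.
With the history fixed, the weight of a sequence of vertices is a product of initial, transition, and emission probabilities.
A transition out of a boundary vertex depends on that vertex only through its observed label.
So every factor involves just one stretch, except for the emission after a return.
That emission involves the stretch ending in the exit and the stretch ending in the matched call.

Each call time is matched at most once.
Hence, up to time $t$, no factor joins the stretch ending at $c$, or the one ending at $t$, to any other stretch.
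These two stretches are therefore conditionally independent of each other and of the rest, and their last vertices have the stated laws.
Finally, $o_c$ and $o_{c+1}$ enter the factors outside the stretch ending at $c$ only through their flags and label.
The factors of that stretch cancel from the conditional laws in the last claim.
\end{proof}

We define two \emph{local errors}.
At a free time $i$, put
\[
\xi_i=\sum\nolimits_a\|(J_a-J'_aL)\,b_i\| .
\]
If $t$ is matched with $c$, and $\ell$ is the label of $o_{c+1}$, put
\[
\gamma_t=\frac{\bigl\|\bigl[(G-G'(L\otimes L))(I_\ell b_c\otimes I_{\rm ex}b_t)\bigr](o_c,o_{c+1},o_t,\cdot)\bigr\|}{\|u\|\,\|v\|}.
\]
Both are zero at all other times.

\begin{lemma}
\label{lem:telescope}
$\|P^\pi_N-P^\pi_{N'}\|\lesssim\theta+\sum_{i\le H}\E^\pi_N[\xi_i+\gamma_i]$.
\end{lemma}

\begin{proof}
All expectations are taken in $N$ under $\pi$.
Call a history \emph{common} if it has positive probability in both models.
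If the history before $i$ is common, let $\Delta_i$ be the distance between the conditional laws of $o_i$ in $N$ and $N'$.
Otherwise let $\Delta_i=0$.
On histories that are impossible in $N'$, we are free to give $N'$ the conditional laws of $N$.
Exchanging the conditional laws one at a time thus shows that
\[
\|P^\pi_N-P^\pi_{N'}\|\le\sum\nolimits_{i\le H}\E\Delta_i .
\]
We will use that nonzero nonnegative vectors $x,y$ satisfy
\begin{equation}
\label{eq:normalize}
\|x\|\cdot\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\| .
\end{equation}

\emph{Errors within a stretch.}
Define $b'_i$ by~\eqref{eq:filter} with $\nu'$, $\tau'$, $T'$, and $D'$, but keep the denominators $\|D_{o_{i-1}}b_{i-1}\|$ of $N$.
On a common history, $b'_i/\|b'_i\|$ is the conditional law of $q_i$ in $N'$.
Put $d_i=\|Lb_i-b'_i\|$ if $i$ is free and the history before $i$ is common, and $d_i=0$ otherwise.

At a restart, $d_i\le\|\Em b_i-\Em'b'_i\|/\alpha\lesssim\theta$.
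For $i=1$ this follows from (i) with $W=\{1\}$, and for later restarts from the definition of the labels.

For an observation $o$ of an inner vertex, the slice of $J_ax$ at $o$ is $\Em T_aD_ox$.
Hence
\[
LT_aD_ob_i-T'_aD'_ob'_i=T'_aD'_o(Lb_i-b'_i)+\Em'^+\bigl[(J_a-J'_aL)b_i\bigr](o,\cdot).
\]
Take norms, average over the action chosen after $o$, and sum over $o$.
The first term contributes at most $d_i$, because $T'_a$ is stochastic and $\sum_oD'_o\le I$.
The second contributes at most $\xi_i/\alpha$.
As $o$ has conditional probability $\|D_ob_i\|$, the part of $\E d_{i+1}$ that does not come from restarts is at most $\E d_i+\E\xi_i/\alpha$.
By induction,
\begin{equation}
\label{eq:drift}
\E d_i\lesssim\theta+\sum\nolimits_{j<i}\E\xi_j .
\end{equation}

\emph{Free times and entries.}
If $i$ is free and the history before it is common, then for every $a$,
\begin{equation}
\label{eq:pair}
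\|J_ab_i-J'_ab'_i\|\le\xi_i+d_i .
\end{equation}
Applying~\eqref{eq:normalize} to the first marginals gives $\Delta_i\le2(\xi_i+d_i)$.
Applying it to the slice at each call observation gives
$\E[\Delta_{i+1}\mathbf 1[i\text{ is a call time}]]\le2\,\E[\xi_i+d_i]$.

\emph{Returns.}
Let $t$ be matched with $c$ on a history that is common through time $t$.
With $u$, $v$, and $\ell$ as above, put
\[
u'=C'_{o_c,o_{c+1}}b'_c,\qquad v'=D'_{o_t}b'_t,\qquad
\tilde u=C'_{o_c,o_{c+1}}LI_\ell b_c,\qquad \tilde v=D'_{o_t}Lb_t ,
\]
\[
X_c=\bigl\|\tilde u/\|u\|-u'/\|u'\|\bigr\|,\qquad
Y_t=\bigl\|\tilde v/\|v\|-v'/\|v'\|\bigr\| .
\]
By Lemma~\ref{lem:regen}, which also applies to $N'$, the two conditional laws of $o_{t+1}$ are
\[
\frac{\Em\,\ret(u\otimes v)}{\|u\|\,\|v\|}\qquad\text{and}\qquad\frac{\Em'\ret'(u'\otimes v')}{\|u'\|\,\|v'\|}.
\]
The vector $\Em'\ret'(\tilde u\otimes\tilde v)/(\|u\|\|v\|)$ is at distance $\gamma_t$ from the first and at most $X_c+Y_t+X_cY_t$ from the second.
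If $Y_t\le2$, then $X_cY_t\le2X_c$.
Otherwise $\Delta_{t+1}\le2\le Y_t$.
In both cases,
\begin{equation}
\label{eq:return}
\Delta_{t+1}\le\gamma_t+3X_c+Y_t .
\end{equation}

The quantity $X_c$ depends only on the history through $c+1$.
We define it by the same formula at every call time at which that history is common, and as zero elsewhere.
We treat $Y_t$ likewise.
We have
\[
\|u\|X_c\le\|\tilde u-C'_{o_c,o_{c+1}}Lb_c\|+\|C'_{o_c,o_{c+1}}(Lb_c-b'_c)\|+\bigl|\|u'\|-\|u\|\bigr| .
\]
Here $\|u\|$ is the conditional probability of $(o_c,o_{c+1})$, so summing over these observations bounds the conditional expectation of $X_c$.
The second term sums to at most $d_c$.
The third sums to at most $\xi_c+d_c$, by~\eqref{eq:pair}.
Since $C'_{o,o'}=C'_{o,o'}I'_\ell$ when $o'$ has label $\ell$, the first sums to at most
\[
\sum\nolimits_\ell\|LI_\ell b_c-I'_\ell Lb_c\|\le\xi_c/\alpha .
\]
For this last inequality, restrict $(J_a-J'_aL)b_c$ to second observations with label $\ell$, and sum over them.
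This gives $\Em I_\ell b_c-\Em'I'_\ell Lb_c$, to which we apply $\Em'^+$.
Thus $\E X_c\lesssim\E[\xi_c+d_c]$.
In the same way, $\|v\|Y_t\le\|D'_{o_t}(Lb_t-b'_t)\|+\bigl|\|v'\|-\|v\|\bigr|$ gives $\E Y_t\le\E[\xi_t+2d_t]$.

Each $X_c$ occurs in~\eqref{eq:return} for at most one $t$.
Summing the bounds on $\Delta_i$ and inserting~\eqref{eq:drift} proves the lemma.
\end{proof}

\subsection{Bounding the Local Errors}

Let $W\subseteq[H+1]$ with $|W|\le6$, and let $E$ be an event determined by the hidden record at $W$.
There are $\lesssim1$ hidden records.
So condition (ii) and Lemma~\ref{lem:labelled}(a) give $\Pr_N^{\pi^W}(E)\lesssim\theta+\max_{\rho\in\Pi}\Pr_N^{\rho^W}(E)$.
Consequently, for every number $0\le\kappa\lesssim1$,
\begin{equation}
\label{eq:transfer}
\max_{\rho\in\Pi}\Pr\nolimits_N^{\rho^W}(E)\,\kappa\lesssim\theta
\quad\Longrightarrow\quad
\Pr\nolimits_N^{\pi^W}(E)\,\kappa\lesssim\theta .
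\end{equation}

For a class $z$ of $N$, define a function $\varphi_z$ on observations.
If $z$ is a label, $\varphi_z(o)$ indicates whether $o$ has that label.
If $z$ is an inner vertex, $\varphi_z(o)=\Em^+(z,o)$.
In both cases $|\varphi_z|\le1/\alpha$, the function vanishes on call and exit observations, and its mean under $\Em\e_q$ is $1$ if $q$ has class $z$ and $0$ otherwise.

\begin{lemma}
\label{lem:xi}
$\E^\pi_N\xi_i\lesssim\theta$ for all $i\le H$.
\end{lemma}

\begin{proof}
Let $i\ge2$ and $W=\{i-1,i,i+1\}$.
Let $E_{z,a}$ be the event that $[q_{i-1}]=z$ and $a_{i-1}=a$, and put $\kappa_{z,a,a'}=\|(J_{a'}-J'_{a'}L)\tau_{z,a}\|\lesssim1$.
The vector $b_i$ is the conditional expectation of $\tau_{[q_{i-1}],a_{i-1}}$.
By convexity and (M2),
\[
\E^\pi_N\xi_i\lesssim\sum\nolimits_{z,a,a'}\Pr\nolimits_N^{\pi^W}(E_{z,a})\,\kappa_{z,a,a'} .
\]
Fix $\rho\in\Pi$.
Weight the record law under $\rho^W$ by $A\,\varphi_z(o_{i-1})\,\mathbf 1[a_{i-1}=a,\ a_i=a']$, and marginalize onto $(o_i,o_{i+1})$, erasing $o_{i+1}$ after an exit observation.
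By (M1), the result in $N$ is $\Pr_N^{\rho^W}(E_{z,a})\,J_{a'}\tau_{z,a}$.
Conditioning on $q_i$ shows that the result in $N'$ is $J'_{a'}w$ for some signed vector $w$.
By Lemma~\ref{lem:labelled}(b), the two results are at distance $\lesssim\theta$.

Let $\Phi$ take the first marginal.
The map $I-J'_{a'}\Em'^+\Phi$ has norm $\lesssim1$, sends $J'_{a'}w$ to zero, and sends $J_{a'}\tau_{z,a}$ to $(J_{a'}-J'_{a'}L)\tau_{z,a}$.
Hence $\Pr_N^{\rho^W}(E_{z,a})\,\kappa_{z,a,a'}\lesssim\theta$, and~\eqref{eq:transfer} gives the claim.

For $i=1$, use $W=\{1,2\}$, the weight $A\,\mathbf 1[a_1=a']$, the sure event, and $\nu$ in place of $\tau_{z,a}$.
\end{proof}

\begin{lemma}
\label{lem:gamma}
$\E^\pi_N\gamma_t\lesssim\theta$ for all $t\le H$.
\end{lemma}

\begin{proof}
It suffices to bound the contribution of the runs in which $t$ is matched with a fixed $c$.
Then $2\le c\le t-2$.
Let $W=\{c-1,c,c+1,t-1,t,t+1\}$.
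For a tuple $p=(z,a,\ell,z',a')$, let $E_p$ be the event that
\[
\pre(t+1)=\{c,t\},\quad a_{c-1}=a,\quad a_{t-1}=a',\quad [q_{c+1}]=\ell,\quad [q_{c-1}]=z,\quad [q_{t-1}]=z' .
\]
Let $\beta_p$ be the normalization of $I_\ell\tau_{z,a}\otimes I_{\rm ex}\tau_{z',a'}$ to a probability vector.
We discard the tuples for which this vector is zero, as $E_p$ is then a null event.
Put
\[
\kappa_p=\|(G-G'(L\otimes L))\beta_p\|\lesssim1 .
\]

\emph{A factorization.}
Consider any strategy masked on $W$, and a history $h$ through time $t$ in which $t$ is matched with $c$.
It determines $a$, $\ell$, and $a'$.
Write $b_c=\sum_zm(z)\tau_{z,a}$ and $b_t=\sum_{z'}m'(z')\tau_{z',a'}$, where $m$ and $m'$ are the conditional laws of $[q_{c-1}]$ and $[q_{t-1}]$ given the histories before $c$ and $t$, respectively.
For the tuples $p$ that agree with $h$, define
\[
\lambda_p(h)=\frac{\Pr_N(h)}{\|u\|\,\|v\|}\;m(z)\,\|I_\ell\tau_{z,a}\|\;m'(z')\,\|I_{\rm ex}\tau_{z',a'}\| ,
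\]
and let $\lambda_p(h)=0$ for the others. Then
\begin{equation}
\label{eq:expand}
\frac{\Pr_N(h)}{\|u\|\,\|v\|}\;I_\ell b_c\otimes I_{\rm ex}b_t=\sum\nolimits_p\lambda_p(h)\,\beta_p .
\end{equation}
The independence of the two stretches in the proof of Lemma~\ref{lem:regen} also gives
\begin{equation}
\label{eq:joint}
\Pr\nolimits_N(h,\,E_p,\,q_c=q,\,q_t=r)=\lambda_p(h)\,\beta_p(q,r)\,\Em(o_c,q)\,\Em(o_{c+1},\en(q))\,\Em(o_t,r).
\end{equation}
The quotient $\Pr_N(h)/(\|u\|\|v\|)$ is the product of the action probabilities and the conditional probabilities of all observations other than $o_c,o_{c+1},o_t$.
By masking and Lemma~\ref{lem:regen}, $\lambda_p(h)$ depends on these three observations only through their flags and $\ell$.
Let $h^-$ be $h$ with the three observations reduced to these data, and write $\lambda_p(h^-)$ for the common value.
Summing~\eqref{eq:joint} shows that $\sum_{h^-}\lambda_p(h^-)=\Pr_N(E_p)$, and that $(q_c,q_t)$ has law $\beta_p$ given $E_p$.

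\emph{The error under $\pi$.}
By (M2), we may replace $\pi$ with $\pi^W$.
Insert~\eqref{eq:expand} into $\Pr_N(h)\,\gamma_t$, use the triangle inequality, and sum first over $(o_c,o_{c+1},o_t)$ and then over $h^-$.
This gives
\[
\E^\pi_N\bigl[\gamma_t\,\mathbf 1[\pre(t+1)=\{c,t\}]\bigr]\lesssim\sum\nolimits_p\Pr\nolimits_N^{\pi^W}(E_p)\,\kappa_p .
\]

\emph{The test under $\rho\in\Pi$.}
Weight the record law under $\rho^W$ by $\varphi_z(o_{c-1})\,\varphi_{z'}(o_{t-1})$ times the indicator of the first four conditions of $E_p$, which can be read from the labeled record.
Marginalize onto $(o_c,o_{c+1},o_t,o_{t+1})$.
The weight depends on these four observations only through their flags and labels.
This is true also when $t-1=c+1$, because on labeled observations $\varphi_{z'}$ is a function of the label.
By (M1) and the factorization, the result in $N$ is $\Pr_N^{\rho^W}(E_p)\,G\beta_p$.
By (M1), the result in $N'$ is $G'w$ for some signed vector $w$.
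By Lemma~\ref{lem:labelled}(b), the two results are at distance $\lesssim\theta$.

Let $\Phi$ take the marginal on $(o_c,o_t)$.
The map $I-G'(\Em'^+\otimes\Em'^+)\Phi$ has norm $\lesssim1$, sends $G'w$ to zero, and sends $G\beta_p$ to $(G-G'(L\otimes L))\beta_p$.
Hence $\Pr_N^{\rho^W}(E_p)\,\kappa_p\lesssim\theta$.
There are $\lesssim1$ tuples $p$, so~\eqref{eq:transfer} completes the proof.
\end{proof}

\subsection{Completing the Proof}

Lemmas~\ref{lem:telescope}, \ref{lem:xi}, and~\ref{lem:gamma} give $\|P^\pi_N-P^\pi_{N'}\|\lesssim\theta$.
By Lemma~\ref{lem:labelled}(a), the same bound holds for $\bar M$ and $\bar M'$.
Erasing the labels does not increase the distance, so $\|P^\pi_M-P^\pi_{M'}\|\lesssim\sqrt\eta$. \qed

\section{Proofs of the Learnability Theorems}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_0\ge0$ be an absolute constant for which Theorem~\ref{thm:local} holds with the bound $\Gamma^{c_0}\sqrt\eta$.
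Let $Z\lesssim1$ bound the number of pairs of a window and a hidden record at it, in any model of $\mathcal M$.
Put
\[
\eta=\bigl(\varepsilon/(2\Gamma^{c_0})\bigr)^2,\qquad R=Z\,\lceil1+\log_2(1/\eta)\rceil .
\]
Each empirical law is formed from fresh independent episodes and has $\lesssim1$ coordinates.
By Hoeffding's inequality and a union bound, there is a choice of $m\lesssim\eta^{-2}\log(2(R+1)/\delta)$ such that, with probability at least $1-\delta$, every empirical law formed by the algorithm is within $\eta/2$ of the true one.
Assume this event.
Then $M\in\mathcal V$ in every round, and every $M'\in\mathcal V$ satisfies condition (i) of Theorem~\ref{thm:local}.

Suppose that a round adds $\pi$ because of $M_1$ and $M_2$.
One of these models, $M'$, has $\|P^\pi_M-P^\pi_{M'}\|>\varepsilon/2=\Gamma^{c_0}\sqrt\eta$.
So condition (ii) fails for some pair $(W,p)$.
Adding $\pi$ then raises $x=\max_{\rho\in\Pi}\Pr_M^{\rho^W}(p)$ to more than $2x+\eta$.
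After $k$ such increases this quantity exceeds $2^{k-1}\eta$, and it never exceeds $1$.
Hence at most $R$ strategies are added.
The algorithm therefore reaches a round without disagreement, and it returns a model within $\varepsilon$ of $M$ under every strategy.
The number of episodes is $\lesssim(R+1)m\lesssim\varepsilon^{-4}\log^2\frac2{\varepsilon\delta}$.

The algorithm is effective for rational parameters.
By convexity, it suffices to search over the finitely many deterministic strategies of horizon $H$.
There are finitely many ways to arrange at most $S$ vertices into an RMDP.
For each of them, the remaining conditions are first-order conditions over the reals, which are decidable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Fix a strategy and let $T$ be the length of the run.
A \emph{frame} is an execution of a component, from its first node to its exit, including the calls it makes.
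Let $h_t$ be the number of frames in progress at time $t$.
Given the past at its start, each frame lasts at most $K$ steps in expectation.
At most one frame starts at each time, so
\[
\E\sum\nolimits_{t\le T}h_t\le K\,\E T\le K^2 .
\]
At time $t$, the $h_t$ frames are completed one after another, each within $K$ further steps in expectation.
Thus
\[
\E\,\frac{T(T+1)}2=\E\sum\nolimits_{t\le T}(T-t+1)\le K\,\E\sum\nolimits_{t\le T}h_t\le K^3 .
\]
Since $\max(T-H,0)\le T^2/(4H)$, the rewards after time $H=\lceil2K^3/\varepsilon\rceil$ contribute at most $\varepsilon/4$ in absolute value to the expectation.

Apply Theorem~\ref{thm:main} with this horizon and accuracy $\varepsilon/(4H)$, and finish every episode with arbitrary actions.
The learned model predicts the expected reward of the first $H$ steps within $\varepsilon/4$ for every strategy.
Output a strategy that is optimal for these steps in the learned model, and continue it arbitrarily.
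It loses at most $2(\varepsilon/4+\varepsilon/4)=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Appendix~\ref{app:local} and the proof of Theorem~\ref{thm:main} use neither the division into components nor the order in which calls are matched.
They use three facts about flags and matching.
The flag is a function of the vertex, which gives (M1).
Termination and $\pre(i)$ are determined by the earlier flags, by the same rule in both models.
Each call time is matched at most once, which is used in Lemmas~\ref{lem:regen} and~\ref{lem:telescope}.
All three hold for every visible memory rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
If $\pi$ is flat, then so is $\pi^W$, because masking shows $\pi$ a uniformly random raw symbol whatever the flag is.
The flags are needed only to form the records, which can be done after the episode.
Theorem~\ref{thm:local} concerns one strategy at a time, so the proof of Theorem~\ref{thm:main} applies to the restricted search unchanged.
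\end{proof}

\end{document}
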